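# Random-Walk Bootstrapping with a Speed Limit: Tight Bounds for Reversible Planning Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Fern, Yoon, and Givan bootstrap approximate policy iteration (API) by training on problems generated by random walks of increasing length. Their method relies on a policy that is good for one length remaining useful for somewhat longer walks. We determine how much longer, in the worst case, when the walk is reversible. Let $e^{-m}$ be a lower bound on the stationary probabilities, and let a policy fail with probability at most $e^{-r}$ at length $n$. The critical factor by which the walk can be lengthened is
$$\Lambda=\left(\sqrt{1+r/m}+\sqrt{r/m}\right)^2 .$$
When $1\ll r=O(m)$ and $m\ll n\le e^{o(m)}$, and for any fixed $0<\kappa<1$, every such policy still almost always succeeds at length $\Lambda^{1-\kappa}n$, and some policy almost always fails at length $\Lambda^{1+\kappa}n$.

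We then consider API with exact improved trajectories and a finite policy class $H$ that is closed under improvement, in deterministic reversible domains with stationary initial states. To reach length $N\ge m^2$ with $B$ training problems and an arbitrary consistent learner, $\Theta(\ln N\sqrt{m/\ln B})$ distinct walk lengths are necessary and sufficient in the worst case. Here $B$ lies between a polynomial in $N$ and $\ln|H|$ and a small exponential in $m$.

## 1. Introduction

In large planning domains, an uninformed policy almost never reaches a goal, and so it gives a learner nothing to improve on. Fern, Yoon, and Givan (2006) addressed this by generating problems with random walks. The start of a walk becomes the initial state, and its end supplies the goal. Their algorithm, LRW-API, learns on short walks first and lengthens them as the policy improves. Similar problem generators are used for learning macros (Finkelstein & Markovitch, 1998) and for solving permutation puzzles (Agostinelli, McAleer, Shmakov, & Baldi, 2019).

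The analysis of Fern et al. covers one step of policy improvement on a fixed problem distribution. The passage between distributions is justified by the expectation that good performance at one length carries over to moderately larger lengths. This leaves two questions. How large an increase is safe? How many different lengths must the learner visit?

In this paper, we answer both questions for reversible domains, which include the Blocks World, Logistics, and Gripper. The answers depend on a parameter $m$ that is roughly the number of bits in a state. They do not depend on how quickly the walk mixes.

Our main tool is an inequality that limits how fast the probability of an event can change along a lazy reversible Markov chain. For walks much longer than $m$ and $1\ll r\ll m$, it shows that a failure probability of $e^{-r}$ protects a policy until the length grows by a factor of about $1+2\sqrt{r/m}$. A deterministic example shows that even the constant 2 is correct. The closest earlier inequality for discrete chains, due to Sağlam (2018), gives a factor of $1+\Theta(r/m)$ and controls change in only one direction.

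We use the inequality to show that a fixed geometric schedule of lengths suffices for API, when the domain is deterministic, initial states are stationary, and the policy class is closed under improvement. We then construct a domain and a consistent learner for which no schedule can use fewer lengths, up to a constant factor. For a target length $m^2\le N\le e^{o(m)}$ and a sufficiently large polynomial budget, the number is $\Theta(\sqrt{m\ln N})$. When $N$ is superpolynomial in $m$, the same construction defeats the threshold rule that LRW-API uses to choose lengths.

Section 2 gives the problem setup. Section 3 treats a fixed policy, and Section 4 treats the learning process. Sections 5 and 6 discuss related work and open questions. Proofs not given in the text are in the Appendix.

## 2. Problem Setup

A planning domain has a finite set $W$ of world states, a finite ordered set of actions, and an initial distribution $I$ on $W$. Let $K(x,y)$ be the probability that a uniformly random legal action leads from $x$ to $y$. As in Fern et al. (2006), the random walk takes a no-op with a fixed probability $0<\beta<1$. Its transition matrix is
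$$P=\beta\,\mathrm{Id}+\lambda K,\qquad \lambda=1-\beta .$$
Let $X_0,X_1,\dots$ be this walk with $X_0$ drawn from $I$. The distribution $\mathcal{RW}_n$ returns the problem with initial state $X_0$ and a goal derived from $X_n$. Constants in asymptotic notation may depend on $\beta$.

**Reversible Domains.** A domain is *reversible of size* $m\ge1$ if there is a distribution $\mu$ on $W$ such that, for all $x$ and $y$,
$$\mu(x)K(x,y)=\mu(y)K(y,x)\qquad\text{and}\qquad \mu(x)\ge e^{-m}.$$
For example, suppose that actions are deterministic and that as many actions lead from $x$ to $y$ as from $y$ to $x$. We can take $\mu(x)$ proportional to the number of legal actions at $x$, and $m$ to be the logarithm of the number of legal state-action pairs. For the Blocks World with $b$ blocks, $m=O(b\ln b)$.

**Scores.** A *score* is any function $g:W\times W\to[0,1]$. Given a score, we write
$$p_n=E[g(X_0,X_n)],\qquad r_n=\ln(1/p_n).$$
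Because of the no-op, $p_n\ge\beta p_{n-1}$.

Our main example takes $g(x,y)$ to be the probability that a policy fails on the problem generated by a walk from $x$ to $y$. Then $p_n$ is its *failure probability* on $\mathcal{RW}_n$, and $1-p_n$ is its *success ratio*. Since the score is arbitrary, Section 3 applies to every policy language and every choice of goal predicates.

## 3. Lengthening the Walk for a Fixed Policy

We first bound the effect of adding one step to the walk. We then accumulate this bound over many steps and show that the result cannot be improved.

### 3.1 Adding One Step

**Proposition 1.** *In a reversible domain of size $m$, for any initial distribution, any score, and any $n\ge1$,*
$$|p_n-p_{n-1}|\;\le\;\frac{p_n\sqrt{r_n\,(m+r_n)}}{\beta n},$$
*where the right side is zero if $p_n=0$.*

The proof uses the fact that the extra step can be placed at any of $n$ positions in the walk. At each position, its effect is bounded by the geometric mean of two entropy terms, one for the walk run forward and one for the walk run backward. The forward terms sum to at most $p_nr_n$, and the backward terms sum to at most $p_n(m+r_n)$.

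To accumulate the bound, define
$$\psi(r)=2\,\mathrm{arsinh}\sqrt{r/m},\qquad\text{so that}\qquad \psi'(r)=\frac1{\sqrt{r(m+r)}} .$$
Let $p(t)$ be the expected score when the walk length is Poisson with mean $t$, and let $r(t)=\ln(1/p(t))$. Finally, let $c_\beta=\beta/(2\sqrt{2+\ln(1/\beta)})$.

**Proposition 2.** *In a reversible domain of size $m$, the following hold for any initial distribution and any score.*

*(a) Let $0<\rho\le m$ and $1\le k\le n$ satisfy $\ln(n/k)\le c_\beta\sqrt{\rho/m}$. If $p_n\le e^{-\rho}$, then $p_k\le e^{-\rho/4}$.*

*(b) Unless every $p_n$ is zero, $|\psi(r(t'))-\psi(r(t))|\le|\ln(t'/t)|$ for all $t,t'>0$.*

Applied to the score that measures success, part (a) is a lower bound on the guidance that a policy provides. A success ratio above $e^{-\rho/4}$ at length $k$ guarantees a success ratio above $e^{-\rho}$ at length $n$.

### 3.2 The Critical Factor

Part (b) suggests that a failure probability of $e^{-r}$ protects a policy until the length changes by the factor
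$$\Lambda=e^{\psi(r)}=\left(\sqrt{1+r/m}+\sqrt{r/m}\right)^2 .$$
The next result confirms this for the original distributions $\mathcal{RW}_n$, whatever the no-op probability, and gives a matching example.

**Proposition 3.** *Fix $\beta$ and $0<\kappa<1$. Consider a sequence of parameters with $r\to\infty$, $r=O(m)$, and $n/m\to\infty$.*

*(a) In any reversible domains of size $m$, policies with failure probability at most $e^{-r}$ on $\mathcal{RW}_n$ have failure probability at most*
$$\exp\!\Big(-(1-o(1))\,m\sinh^2\!\big(\tfrac{\kappa}{2}\ln\Lambda\big)\Big)=e^{-\Omega(r)}$$
*on $\mathcal{RW}_{n'}$, for all $n'$ with $\Lambda^{-(1-\kappa)}\le n'/n\le\Lambda^{1-\kappa}$.*

*(b) If also $\ln n=o(m)$, there are deterministic reversible domains of size $m$, and policies, whose failure probability is eventually at most $e^{-r}$ on $\mathcal{RW}_n$ but tends to one on $\mathcal{RW}_{n'}$ for $n'=\lceil\Lambda^{1+\kappa}n\rceil$.*

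The domain in part (b) is a tree that widens very slowly. The walk drifts away from the root, and the policy solves exactly the goals within a fixed distance of the root.

As an illustration, $\Lambda=2$ corresponds to $r=m/8$. Thus, to certify from its failure probability alone that a policy survives a doubling of the walk length, that probability must be about $e^{-m/8}$ or smaller.

## 4. The Number of Walk Lengths Needed by API

We now turn to learning. Throughout this section, actions are deterministic, the goal is the world state $X_n$ itself, and $I=\mu$. Each action outside the goal has reward $-1$, and the discount factor satisfies $0<\gamma<1$. The value of a deterministic policy is therefore a strictly decreasing function of the number of steps it takes to reach the goal.

We adopt the idealization in Section 4 of Fern et al. (2006). The improved policy $\mathcal{PI}^\pi$ selects the least action that maximizes $Q^\pi$. The policy class $H$ is a finite set of deterministic policies that contains the initial policy $\pi_0$. We assume that $H$ is *closed*, meaning that $\mathcal{PI}^\pi\in H$ for each $\pi\in H$. This is the representation assumption of their Proposition 3, made at every iteration.

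Iteration $k$ of API selects a length $n_k\le N$, draws problems from $\mathcal{RW}_{n_k}$, and records the exact length-$N$ trajectories of $\mathcal{PI}^{\pi_{k-1}}$ on them. A *consistent learner* then returns some $\pi_k\in H$ that agrees with all of these trajectories. The *budget* $B$ bounds the total number of problems drawn. We ask how many distinct lengths are needed to obtain a good policy for $\mathcal{RW}_N$.

### 4.1 A Geometric Schedule

Let $\rho=\frac12\ln B$, $\bar m=\max(m,\ln B)$, and $\theta=c_\beta\sqrt{\rho/\bar m}$. Figure 1 gives a schedule that uses at most $1+(\ln N)/\theta$ distinct lengths.

```
Geometric-API (N, B, θ, π₀)

for k = 1 to N
    n_k ← largest n ≤ N with ⌊(ln n)/θ⌋ = ⌊(ln k)/θ⌋;
    draw ⌊B/N⌋ problems from RW_{n_k};
    T ← trajectories of the improvement of π_{k-1} on these problems;
    π_k ← any policy in H consistent with T;
Return π_N;
```

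Figure 1: API with a fixed schedule of walk lengths.

Fix $0<\alpha<1$ and suppose that $B\ge N$ and $\sqrt B\ge2N\ln(N|H|/\alpha)$. Write $\pi'=\mathcal{PI}^{\pi_{k-1}}$, and let $Z_k$ be the set of problems on which $\pi_k$ disagrees with the trajectory of $\pi'$.

A fixed policy that disagrees with $\pi'$ on more than a $B^{-1/2}$ fraction of $\mathcal{RW}_{n_k}$ is consistent with the sample with probability at most $\exp(-B^{-1/2}\lfloor B/N\rfloor)\le\alpha/(N|H|)$. By a union bound, with probability at least $1-\alpha$ every $Z_k$ has probability at most $e^{-\rho}$ under $\mathcal{RW}_{n_k}$. Assume this event holds. Since $0\le\ln(n_k/k)\le\theta$, Proposition 2(a), applied with size $\bar m$, shows that $Z_k$ has probability at most $B^{-1/8}$ under $\mathcal{RW}_k$.

Now draw a fresh walk, and let $e_k$ be the probability that $\pi_k$ does not solve $(X_0,X_k)$ within $k$ steps. Clearly $e_0=0$. Policy improvement guarantees
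$$V^{\pi'}(s)\ge\max_aQ^{\pi_{k-1}}(s,a)\ge V^{\pi_{k-1}}(s).$$
Also, $X_1$ either equals $X_0$ or follows from it by one action. So if $\pi_{k-1}$ solves $(X_1,X_k)$ within $k-1$ steps, then $\pi'$ solves $(X_0,X_k)$ within $k$ steps. The same is then true of $\pi_k$ unless the problem lies in $Z_k$. By stationarity, $(X_1,X_k)$ has distribution $\mathcal{RW}_{k-1}$. Hence $e_k\le e_{k-1}+B^{-1/8}$, and $e_N\le NB^{-1/8}$. We have proved the following.

**Proposition 4.** *Consider a deterministic reversible domain of size $m$ with $I=\mu$, a closed class $H$, and any consistent learner. Let $N\ge2$, $0<\epsilon,\alpha<1$, and*
$$B\ge\max\left\{(N/\epsilon)^8,\;4N^2\ln^2(N|H|/\alpha)\right\}.$$
*Then* **Geometric-API** *uses $O\big(\ln N\sqrt{1+m/\ln B}\big)$ distinct walk lengths. With probability at least $1-\alpha$, it returns a policy with success ratio at least $1-\epsilon$ on $\mathcal{RW}_N$.*

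### 4.2 A Matching Lower Bound

The geometric schedule uses nothing about the domain except its size. One might hope to need fewer lengths by choosing them adaptively. We show that this can fail even when the lengths are chosen with full knowledge of the domain.

**The Domain.** Let $d=\lfloor m\rfloor$ and $L=\lfloor\log_2(\lambda N/d)\rfloor$. A world state consists of a *level* $j\in\{1,\dots,L\}$, which never changes, and a string of $d$ bits. The actions are the pairs $(i,z)$ with $1\le i\le d$ and $1\le z\le2^L$, ordered lexicographically, and all are legal. At level $j$, action $(i,z)$ flips bit $i$ if $2^j$ divides $z$, and otherwise does nothing. In particular, the least action $(1,1)$ is always idle.

The matrix $K$ is symmetric, and we take $I=\mu$ to be uniform. The *distance* of a problem is the Hamming distance from its state to its goal, or infinity if their levels differ.

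**The Policy Class.** For $R\in\{0,\dots,d\}^L$, define $\pi[R]$ as follows. At level $j$, if the distance is between 1 and $R_j$, it takes action $(i,2^j)$ for the least incorrect bit $i$. Otherwise it takes $(1,1)$. Let $H$ consist of these policies, and let $\pi_0=\pi[0]$.

Consider improving $\pi[R]$. At distances from 1 to $R_j+1$, the best actions are exactly those that correct a bit, and the least of them is the one just described. At all other distances every action has the same Q-value, so the idle action is selected. Improvement therefore adds one to each $R_j<d$. It follows that $H$ is closed and contains an optimal policy.

**The Learner.** The learner adds one to $R_j$ if some training problem at level $j$ has distance exactly $R_j+1$, and otherwise keeps $R_j$. Trajectories that start farther away stay idle, and those that start closer are already matched. So this learner is consistent. It also never loses the ability to solve a problem.

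To make progress at a level, this learner must see every distance in turn. However, one walk length produces only a narrow band of distances at each level, and it produces intermediate distances at only a few levels. Counting these gives the bound.

**Proposition 5.** *There are constants $c>0$ and $m_0$, depending only on $\beta$, such that the following holds whenever $m\ge m_0$ and $m^2\le N\le B\le e^{cm}$. The domain above is reversible of size $m$, and $\ln|H|=O(\ln^2N)$. Run API with the learner above, budget $B$, and any adaptive choice of lengths. With probability at least $1-6/\sqrt B$, no policy with success ratio at least $1/2$ on $\mathcal{RW}_N$ is produced until at least*
$$c\,\ln N\,\sqrt{m/\ln B}$$
*distinct walk lengths have been used.*

This matches Proposition 4 wherever both apply. The lower bound concerns guarantees that hold for every consistent learner, as the guarantee of Fern et al. does. A learner that generalizes favorably in a particular domain can do better.

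### 4.3 Further Consequences of the Construction

**The Threshold Rule.** LRW-API starts at $n=1$ and has two constants $0<\delta<\tau<1$. Before each iteration, it checks whether the success ratio on $\mathcal{RW}_n$ exceeds $\tau$. If so, it raises $n$ to the first length at which the ratio is below $\tau-\delta$, or to $N$ if there is none. In our domain, one such jump skips the lengths needed by a constant fraction of the levels.

**Proposition 6.** *Fix $0<\delta<\tau<1$. In the setting of Proposition 5, let $m\to\infty$ and $\ln N/\ln m\to\infty$. Run LRW-API from $\pi_0$ with exact success ratios, the learner above, and budget $B$. With probability $1-o(1)$, it trains at only one walk length, and all of its policies have success ratio $o(1)$ on $\mathcal{RW}_N$.*

With the same learner and a budget satisfying Proposition 4, the geometric schedule succeeds. The failure therefore comes from the rule for choosing lengths.

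**Irreversible Domains.** Reversibility cannot be dropped from Proposition 4. Take a directed cycle with $N+1$ states, uniform $I$, and two actions, *idle* and *advance*, in that order. Let $\pi[R]$ advance exactly when the goal is between 1 and $R$ steps ahead. As before, improvement adds one to $R<N$, and we use the same learner, starting from $R=0$.

The distance under $\mathcal{RW}_n$ is binomial with mean $\lambda n/2$. By Hoeffding's inequality, it is within $\sqrt{N\ln B}$ of its mean except with probability $2/B^2$. Let $B\ge N$ be large, with $\ln B\le\lambda^2N/16$. A success ratio of $1/2$ on $\mathcal{RW}_N$ then requires $R\ge\lambda N/4$, so every distance up to $\lambda N/4$ must occur in training. With probability at least $1-2/B$, this takes $\Omega(\sqrt{N/\ln B})$ lengths. For a reversible domain with uniform $\mu$ on the same number of states, Proposition 4 uses only $O(\ln N)$.

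## 5. Related Work

The distributions $\mathcal{RW}_n$ and the algorithm LRW-API are due to Fern et al. (2006). The generalization step in Section 4.1 is the argument of Khardon (1999) that they also use. The induction on $k$ follows the pattern of policy search by dynamic programming (Bagnell, Kakade, Ng, & Schneider, 2003). Our contribution in Section 4 is the tight count of walk lengths.

Krishnamurthy, Li, and Sekhari (2025) and Li (2026) study the role of closure assumptions when a good training distribution is supplied. Rajaraman et al. (2026) analyze curricula that compose solutions to short problems. Huang, Nickell, Zhang, and Saparov (2026) observe experimentally that overly large curriculum steps stall learning.

The closest inequality to Proposition 1 for discrete chains is due to Sağlam (2018). For a symmetric nonnegative matrix $S$ and nonnegative unit vectors $u,v$, he proved that
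$$\langle v,S^{n+2}u\rangle\ge\langle v,S^nu\rangle^{1+2/n}.$$
For a fixed initial state, this bounds the growth of $r_n$ by $(r_n+m/2)/n$ per step, averaged over two steps. His proof also compares the entropies of a conditioned walk run forward and backward, and it needs no laziness. For lazy walks, Proposition 1 replaces the arithmetic mean of $r_n$ and $m+r_n$ by their geometric mean, at the cost of a factor $1/\beta$. It also bounds the decrease of $r_n$, which is the direction needed to show that a rare failure stays rare on longer walks.

For diffusions under curvature conditions, the energy-transport inequalities of Backhoff, Conforti, Gentil, and Léonard (2020) and Conforti and Tamanini (2021) bound the time derivative of an entropic transport cost. The idea of applying Cauchy-Schwarz to a forward term and a backward term appears in that work. Diffusions satisfy a chain rule, which discrete chains lack. Lemma 1 in the Appendix provides a substitute, with no loss in the constant in the continuous-time limit.

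In continuous time, the weaker bound $t|p'(t)|=O(\sqrt m)$ follows from the analyticity of symmetric Markov semigroups (Liskevich & Perelmuter, 1995). Thermodynamic uncertainty relations (Koyuk & Seifert, 2020) give $t|p'(t)|=O(\sqrt{m\,p(t)})$. Both yield a safe factor of only $1+O(1/\sqrt m)$, however small the failure probability is.

## 6. Summary and Future Work

We determined the critical factor by which a random walk can be lengthened before an accurate policy may fail, for reversible domains and walks much longer than $m$. Under the assumptions of Section 4, we also determined the worst-case number of walk lengths that API needs, up to a constant factor.

Several questions remain. We have not identified the exact factor for walks of length $O(m)$, although Propositions 1 and 2 still apply there. Proposition 4 uses deterministic actions and stationary initial states, and we have not optimized its budget. Finally, our examples are constructed for the worst case. It would be useful to know which properties of relational domains and policy languages permit the much larger jumps seen in the experiments of Fern et al.

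## Appendix A. Omitted Proofs

Let $h(s)=s\ln s$, with $h(0)=0$. For $s,t\ge0$ define
$$J(s,t)=\beta h(s)+\lambda h(t)-h(\beta s+\lambda t).$$
The function $J$ is continuous, nonnegative, and homogeneous of degree one.

**Lemma 1.** *For $u_1,u_2,v_1,v_2\ge0$, let*
$$A_1=u_1J(v_1,v_2)+u_2J(v_2,v_1),\qquad A_2=v_1J(u_1,u_2)+v_2J(u_2,u_1).$$
*Then $\beta\lambda\,|u_1-u_2|\,|v_1-v_2|\le\sqrt{A_1A_2}$.*

**Proof:** By continuity and homogeneity, we may take $(u_1,u_2)=(1+a,1-a)$ and $(v_1,v_2)=(1+b,1-b)$ with $|a|,|b|<1$. The left side is then $4\beta\lambda|ab|$.

For a smooth function $F$ on $[-1,1]$, Taylor's formula with integral remainder gives
$$\beta F(1)+\lambda F(-1)-F(\beta-\lambda)=\int_{-1}^1G(s)F''(s)\,ds,$$
where $G(s)=\min\{\beta(1-s),\lambda(1+s)\}$. The integral of $G$ is $2\beta\lambda$. Let $\eta$ be a random variable with density $G/(2\beta\lambda)$. Taking $F(s)=h(1\pm bs)$ gives
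$$J(1\pm b,1\mp b)=2\beta\lambda b^2\,E\!\left[\frac1{1\pm b\eta}\right].$$
With $c=ab$, it follows that
$$A_1=4\beta\lambda b^2\,E\!\left[\frac{1-c\eta}{1-b^2\eta^2}\right],\qquad A_2=4\beta\lambda a^2\,E\!\left[\frac{1-c\eta}{1-a^2\eta^2}\right].$$
We have $1-c\eta>0$ and $(1-a^2\eta^2)(1-b^2\eta^2)\le(1-|c|\eta^2)^2$. So Cauchy-Schwarz gives
$$\sqrt{A_1A_2}\ge4\beta\lambda|ab|\;E\!\left[\frac{1-c\eta}{1-|c|\eta^2}\right].$$

It remains to show that the last expectation is at least one. Subtracting one and pairing $s$ with $-s$, we see that the difference is at least
$$\frac1{2\beta\lambda}\int_0^1\frac{|c|s}{1-|c|s^2}\Big(s\,[G(s)+G(-s)]-|G(s)-G(-s)|\Big)\,ds .$$
For $0<s<1$, the ratio $G(s)/G(-s)$ lies between $\frac{1-s}{1+s}$ and $\frac{1+s}{1-s}$, because this is true of each of the two functions in the minimum defining $G$. This is equivalent to the term in parentheses being nonnegative. $\square$

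**Proof of Proposition 1:** Write $\langle u,v\rangle=\sum_x\mu(x)u_xv_x$. By reversibility, $P$ is self-adjoint for this inner product. For nonnegative $u,v$, define
$$\mathcal E(u,v)=\langle u,\;P(h(v))-h(Pv)\rangle .$$
Since $(Pv)_x=\sum_yK(x,y)(\beta v_x+\lambda v_y)$, convexity of $h$ gives
$$\big(P(h(v))-h(Pv)\big)_x\ge\sum_yK(x,y)J(v_x,v_y).$$
Symmetrizing in $x$ and $y$, we get
$$\mathcal E(u,v)\ge\frac12\sum_{x,y}\mu(x)K(x,y)\big[u_xJ(v_x,v_y)+u_yJ(v_y,v_x)\big].$$
We also have
$$\langle u,(\mathrm{Id}-P)v\rangle=\frac\lambda2\sum_{x,y}\mu(x)K(x,y)(u_x-u_y)(v_x-v_y).$$
Applying Lemma 1 to each term and then Cauchy-Schwarz to the sum yields
$$|\langle u,(\mathrm{Id}-P)v\rangle|\le\beta^{-1}\sqrt{\mathcal E(u,v)\,\mathcal E(v,u)}.\tag{1}$$

Suppose first that $I$ is concentrated at one state $x$. Let $f_0$ be the indicator of $x$, let $g_0=g(x,\cdot)$, and put $f_i=P^if_0$ and $g_j=P^jg_0$. If $p_n=0$ then $p_{n-1}=0$, so assume $p_n>0$. Write $\phi=\mu(x)p_n=\langle f_n,g_0\rangle$.

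For each of the $n$ pairs $i,j\ge0$ with $i+j=n-1$,
$$\mu(x)(p_{n-1}-p_n)=\langle f_i,(\mathrm{Id}-P)g_j\rangle .$$
Summing (1) over these pairs and using Cauchy-Schwarz gives
$$\beta n\,\mu(x)\,|p_n-p_{n-1}|\le\Big(\sum\mathcal E(f_i,g_j)\Big)^{1/2}\Big(\sum\mathcal E(g_j,f_i)\Big)^{1/2}.\tag{2}$$

Self-adjointness gives $\mathcal E(f_i,g_j)=\langle f_{i+1},h(g_j)\rangle-\langle f_i,h(g_{j+1})\rangle$, so the first sum telescopes. Since $h(g_0)\le0$,
$$\sum\mathcal E(f_i,g_j)=\langle f_n,h(g_0)\rangle-\langle f_0,h(g_n)\rangle\le\phi\,r_n .$$
The second sum telescopes in the same way, and $h(f_0)=0$. Jensen's inequality with weights proportional to $\mu(y)g_0(y)$ gives
$$\sum\mathcal E(g_j,f_i)=-\langle g_0,h(f_n)\rangle\le\phi\ln\frac{\langle g_0,1\rangle}{\phi}\le\phi\,(m+r_n).$$
Substituting into (2) proves the claim for a fixed initial state.

The function $p\mapsto p\sqrt{\ln(1/p)(m+\ln(1/p))}$ is concave on $[0,1]$, being the geometric mean of the nonnegative concave functions $-h(p)$ and $mp-h(p)$. Averaging over $x$ therefore proves the claim for every $I$. $\square$

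**Proof of Proposition 2:** (a) Let $\rho_j=\min(r_j,\rho)$. Suppose that $\rho_j>\rho_{j-1}$. Then $r_{j-1}<\rho$ and $r_{j-1}<r_j\le\rho+\ln(1/\beta)$. By Proposition 1,
$$r_j-r_{j-1}\le\frac{p_{j-1}}{p_j}-1\le\frac{\sqrt{r_j(m+r_j)}}{\beta j}.$$
Dividing by $\sqrt{r_j}+\sqrt{r_{j-1}}$ gives
$$\sqrt{\rho_j}-\sqrt{\rho_{j-1}}\le\sqrt{r_j}-\sqrt{r_{j-1}}\le\frac{\sqrt{m+r_j}}{\beta j}\le\frac{\sqrt m}{2c_\beta\,j}.$$
The outer inequality is trivial when $\rho_j\le\rho_{j-1}$. Summing over $k<j\le n$ gives
$$\sqrt{\rho_n}-\sqrt{\rho_k}\le\frac{\sqrt m\,\ln(n/k)}{2c_\beta}\le\frac{\sqrt\rho}2 .$$
Since $\rho_n=\rho$, we get $\rho_k\ge\rho/4$.

(b) The proof of Proposition 1 holds for any reversible stochastic matrix in place of $K$. For an integer $k>t$, apply it at step $k$ to $P_k=(1-t/k)\,\mathrm{Id}+(t/k)P$, whose no-op probability tends to one. As $k\to\infty$,
$$P_k^k\to e^{t(P-\mathrm{Id})},\qquad k(P_k^k-P_k^{k-1})\to t(P-\mathrm{Id})e^{t(P-\mathrm{Id})}.$$
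Hence $t|p'(t)|\le p(t)\sqrt{r(t)(m+r(t))}$.

If $p(t)\in\{0,1\}$ for some $t>0$, then every $p_n$ has that value and there is nothing to prove. Otherwise the last inequality says that $|\frac{d}{dt}\psi(r(t))|\le1/t$, and we integrate. $\square$

**Proof of Proposition 3(a):** Note that $\Lambda=O(1)$. Let $\rho_j=\min(r_j,r)$. We first show that, uniformly over integers $t\in[n/\Lambda,\Lambda n]$,
$$\min(r(t),r)=\rho_t+o(r).\tag{3}$$

Let $j\ge t/2$. If $\rho_j\ne\rho_{j-1}$, then one of $r_j,r_{j-1}$ is below $r$, so $r_j\le r+\ln(1/\beta)$. Proposition 1 then gives $|p_{j-1}/p_j-1|=O(\sqrt{rm}/t)=o(1)$. In every case, therefore, $|\rho_j-\rho_{j-1}|=O(\sqrt{rm}/t)$. Put $w=3\sqrt{tr}=o(t)$. For $|j-t|\le w$ we obtain
$$|\rho_j-\rho_t|=O\big(r\sqrt{m/t}\big)=o(r).$$

Let $U$ be Poisson with mean $t$. The standard tail bound gives $\Pr(|U-t|>w)\le2e^{-w^2/(2(t+w))}$, which is eventually at most $e^{-r}$. Hence $E[e^{-\rho_U}]=e^{-\rho_t+o(r)}$. Since $e^{-\rho_U}=\max(p_U,e^{-r})$, this expectation is also within a factor of two of $\max(p(t),e^{-r})$. This proves (3).

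By hypothesis $\rho_n=r$, so (3) gives $r(n)\ge(1-o(1))r$. By concavity of $\psi$ and Proposition 2(b),
$$\psi(r(n'))\ge(1-o(1))\psi(r)-(1-\kappa)\psi(r)=(\kappa-o(1))\ln\Lambda .$$
Since $\ln\Lambda$ is bounded, inverting $\psi$ gives $r(n')\ge(1-o(1))\,m\sinh^2(\frac\kappa2\ln\Lambda)$. The quantity $m\sinh^2(\frac\kappa2\ln\Lambda)$ is $\Theta(r)$ and is at most $r$. Applying (3) at $t=n'$ gives the same lower bound for $r_{n'}$. $\square$

**Proof of Proposition 3(b):** Define $\xi>0$ by $(1+\xi)^2=1+\kappa/2$. Let $t=\lambda n$, $r_1=(1+\xi)^2r$, and $m_1=m/(1+\xi)^2$, and set
$$v=\frac{\sqrt{m_1+r_1}-\sqrt{r_1}}{\sqrt{2t}},\qquad R=\sqrt{t/2}\,\big(\sqrt{m_1+r_1}+\sqrt{r_1}\big).$$
Then $v=\Theta(\sqrt{m/n})\to0$ and $R=\Theta(\sqrt{mn})$. Direct calculation and the concavity of arsinh give
$$2vR=m_1,\qquad R=vt+\sqrt{2r_1t},\qquad \frac R{vt}=e^{2\,\mathrm{arsinh}\sqrt{r_1/m_1}}\le\Lambda^{1+\kappa/2}.\tag{4}$$

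*The domain.* Let $z=(1+v)/(1-v)$ and $M=\lceil(1+\xi)R\rceil$, and let $b_i$ be the largest power of two not exceeding $z^i$. The states form a rooted tree of depth $M$. The root has one child, and each node at depth $0<i<M$ has $b_i/b_{i-1}$ children. Each of the $b_i$ edges between depths $i$ and $i+1$ can be crossed by $\lceil n^2z^i/b_i\rceil$ actions in each direction. The total number of actions from depth $i$ to depth $i+1$ is thus $n^2z^i(1+O(n^{-2}))$.

The logarithm of the number of legal state-action pairs is at most
$$M\ln z+O(\ln n)=(1+o(1))(1+\xi)m_1+o(m),$$
which is eventually at most $m$. So the domain is reversible of size $m$.

The initial state is the root. The policy walks to the goal if the goal has depth less than $R$, and otherwise shuttles between the root and its child. Its failure probability on $\mathcal{RW}_k$ is the probability that $X_k$ has depth at least $R$.

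*The depth process.* Let $S_0=0,S_1,\dots$ be a walk on the integers with independent steps $0,+1,-1$ of probabilities $\beta$, $\lambda(1+v)/2$, and $\lambda(1-v)/2$. Let $Y$ start at zero and take the same steps, except that every nonzero step is $+1$ at $0$ and is $-1$ at $M$.

The depth of $X_k$ is a Markov chain whose transition probabilities match those of $Y$ up to factors $1+O(n^{-2})$. Over $O(n)$ steps, the probabilities of all events therefore match up to a factor $1+o(1)$. So it suffices to study $Y$.

*Length $n$.* Considering the last time at which $Y\le1$ shows that $Y_n\le1+\max_{i\le n}(S_n-S_i)$. This maximum has the same distribution as $\max_{i\le n}S_i$. Let $\zeta=\sqrt{2r/t}\to0$. Doob's inequality for the submartingale $e^{\zeta S_i}$ and (4) give
$$\Pr(Y_n\ge R)\le\exp\big(-\zeta(R-1)+t(\cosh\zeta-1+v\sinh\zeta)\big)=e^{-(1+2\xi-o(1))r}.$$
The failure probability is thus eventually at most $e^{-r}$.

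*Length $n'$.* By (4), $E[S_{n'}]\ge R\Lambda^{\kappa/2}=R+\Omega(\sqrt{rn})$, while the variance of $S_{n'}$ is $O(n)$. Chebyshev's inequality gives $S_{n'}\ge R$ with probability $1-O(1/r)$.

If $Y$ has not visited $M$ by time $n'$, then $Y_{n'}\ge S_{n'}$. If it has, and $Y_{n'}<R$, then its last visit to $M-1$ occurs at a time $i$ with $S_i-S_{n'}\ge\xi R-1$. Read backward from $n'$, the differences $S_i-S_{n'}$ form a walk with negative drift. By the gambler's ruin formula, this walk ever reaches $\xi R-1$ with probability at most $z^{-(\xi R-1)}=e^{-\Omega(m)}$. Hence $\Pr(Y_{n'}\ge R)\to1$. $\square$

**Proof of Proposition 5:** For small $c$ and large $m_0$, we have $L=\Theta(\ln N)$, $L\le m$, and $L2^d\le e^m$. Also $\ln|H|=L\ln(d+1)=O(\ln^2N)$. Put $\sigma=\sqrt{d\ln B}$, and take $c$ small enough that $\sigma\le d/32$.

Fix a level $j$ and a length $n\le N$. If the number of steps were Poisson with mean $n$, the bits would differ from their initial values independently, each with probability
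$$q_j(n)=\tfrac12\left(1-e^{-2\lambda n/(2^jd)}\right).$$
Call a problem *typical* if its distance is within $\sigma$ of $d\,q_j(n)$. By Hoeffding's inequality, the Poisson walk gives an atypical problem with probability at most $2B^{-2}$.

A Poisson variable with mean $n$ equals $n$ with probability at least $1/(3\sqrt n)$. So a problem from $\mathcal{RW}_n$ is atypical with probability at most $6\sqrt N B^{-2}\le6B^{-3/2}$. This bound holds conditionally on the past. With probability at least $1-6/\sqrt B$, therefore, all training problems are typical, and we assume that they are.

Call level $j$ *advanced* if $R_j\ge d/4$. At length $N$, every level has $q_j(N)\ge(1-e^{-2})/2$, so every typical problem has distance above $d/4$. Thus
$$\text{success ratio of }\pi[R]\text{ on }\mathcal{RW}_N\;\le\;\frac{\text{number of advanced levels}}{L}+6B^{-3/2}.\tag{5}$$
A success ratio of $1/2$ therefore requires at least $L/4$ advanced levels. At each of them, every integer in $[d/8,d/4]$ must have occurred as the distance of a training problem. This accounts for at least $Ld/40$ pairs of a level and a distance.

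Now fix a length $n$. A typical problem at level $j$ can have distance in $[d/8,d/4]$ only if $q_j(n)\in[3/32,9/32]$. This forces $2\lambda n/(2^jd)\in[0.2,0.9]$, which holds for at most three levels. At each of these, typical problems have at most $2\sigma+1\le3\sigma$ different distances. One length thus supplies at most $9\sigma$ of the required pairs. The number of lengths is at least
$$\frac{Ld}{360\,\sigma}=\Omega\big(\ln N\sqrt{m/\ln B}\big).\qquad\square$$

**Proof of Proposition 6:** Assume again that all training problems are typical. The policy $\pi_0$ succeeds exactly when the walk ends where it started. Its success ratio is at least $1-1/L>\tau$ at length 1, and is $o(1)$ at length $N$ by (5). So, before any training, LRW-API jumps to a length $n^*$ at which $\pi_0$ has success ratio below $\tau-\delta$.

Call level $j$ *slow* if $2^j\ge n^*L$, and *fast* if $2^j\le\lambda n^*/d$. Only $O(\ln(dL))=O(\ln m)=o(L)$ levels are neither.

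At a slow level, the walk flips no bit with probability at least $1-1/L$. By the choice of $n^*$, there are at most $(\tau-\delta+o(1))L$ slow levels. At a fast level, typical problems from $\mathcal{RW}_{n^*}$ have distance above $d/4$, so $R_j$ stays zero while training uses $n^*$.

Every policy obtained by training at $n^*$ therefore has success ratio at most $\tau-\delta+o(1)<\tau$ on $\mathcal{RW}_{n^*}$, and the length never changes again. The previous proof shows that a single length can make at most three levels advanced. By (5), the success ratio on $\mathcal{RW}_N$ is at most $3/L+6B^{-3/2}=o(1)$. $\square$
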